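# Which Jacobi/Gauss–Seidel Weights Can Be Accelerated? Sharp Rates for Inertial Block Proximal Linearised Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial block proximal linearised minimisation algorithm of Huang et al. uses a weight matrix $W$ to interpolate between Jacobi and Gauss–Seidel updates. We determine which weights allow Nesterov's extrapolation to accelerate this mixed sweep on convex problems. For a smooth coupling, the best worst-case error after $N$ sweeps, over all schedules of momentum and bounded step sizes, is of order $N^{-2}+\rho(W)N^{-3/2}$. The constant $\rho(W)$ vanishes only for the Jacobi weights. For a quadratic coupling, the FISTA bound holds whenever the numbers $1-w_{ij}$ are additive. For every other $W$, the best exponent attainable with a constant step size is again $3/2$. For linear systems, in contrast, a restart schedule attains the exponent $2$ for every $W$.

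## 1. Introduction

Many models in image restoration split their unknowns into blocks, such as an image, its sparse code and a denoised copy. Each block has its own regulariser, and a smooth term couples them:

$$
\min_x\ F(x):=h(x_1,\dots,x_p)+\sum_{i=1}^p\theta_i(x_i),\qquad p\ge2. \tag{1.1}
$$

Huang et al. [10] solve (1.1) by inertial block proximal linearised minimisation (iBPLM). When block $i$ is updated, it reads an earlier block $j$ as a mixture, with weight $w_{ij}$ on the old value and $1-w_{ij}$ on the new one. The choices $w_{ij}=1$ and $w_{ij}=0$ give the Jacobi and Gauss–Seidel rules. Inertia is added to speed up the iteration, but the analysis in [10] concerns convergence to critical points and does not measure the gain.

This suggests a question: *which weight matrices are compatible with acceleration, and what is lost with the others?*

We study it for convex problems, where acceleration has the precise meaning of an $O(N^{-2})$ error after $N$ sweeps. We keep the mixed sweep of [10] but extrapolate all blocks before the sweep. The Jacobi weights then give FISTA, so any loss is caused by $W$ alone (see Remark 3.2).

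**Contributions.** The answer depends on the problem class.

- For smooth convex $h$, we find the optimal worst-case error for every $W$, $p$ and $N$, up to absolute constants (Theorem 3.5). The exponent is $2$ for the Jacobi weights and $3/2$ for all others. The lower bound covers time-varying step sizes, time-varying momentum and scheduled restarts.
- For quadratic $h$ and convex regularisers, additive weights retain the FISTA bound, including its constant, for any number of blocks (Theorem 3.10). For all other weights, no constant step size and no momentum schedule give an exponent above $3/2$ (Theorem 3.13).
- For quadratic $h$ without regularisers, every $W$ admits the rate $O(N^{-2}\log^3N)$ (Theorem 3.14). The $3/2$ barrier therefore cannot be detected on linear systems.

Section 2 reviews earlier work. Section 3 states the algorithm and proves the results. Section 4 applies them to particular weights, and Section 5 concludes.

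## 2. Related Work

### 2.1. Mixed block updates

Xu [20] used a mixing matrix to combine Jacobi and Gauss–Seidel updates in linearly constrained convex programming, and obtained an $O(1/N)$ rate. The weights that we call additive, and their use to symmetrise a quadratic coupling, come from that work. Huang et al. [10] allow arbitrary weights in $[0,1]$ and non-convex objectives. The worst-case behaviour of the Gauss–Seidel sweep without inertia is studied in [2, 14, 16].

### 2.2. Inertial acceleration

FISTA [1] gives the $O(N^{-2})$ rate for the Jacobi weights. Chambolle and Pock [5] showed that the same extrapolation accelerates alternating descent for two blocks with a quadratic coupling. Theorem 3.10 extends their conclusion to Xu's weights. The accelerated cyclic methods of [2, 12] handle general couplings, but use an additional full gradient in each cycle.

For plain cyclic sweeps, there is numerical evidence that inertia can fail to accelerate [3], including the performance estimation study of Kamri et al. [11]. We know of no earlier determination of the optimal rate as a function of $W$.

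### 2.3. Inexact gradients and non-normal iterations

A mixed sweep is a proximal gradient step with a relative error. Acceleration under relative errors is studied in [18, 19]. In particular, [18] reports acceleration to accuracy $\varepsilon$ in smooth minimisation under errors of order $(\varepsilon/LR^2)^{1/4}$. The upper bound in Theorem 3.5 is a composite counterpart of that threshold. Lower bounds for inexact oracles do not transfer to our setting, because our errors must be generated by the convex function $h$ itself.

Nesterov's scheme for iterations with complex eigenvalues is analysed in [9], and numerical ranges are used to study extrapolation in [3, 4]. The restart schedule in Theorem 3.14 spends equal time on each dyadic scale, an idea due to Luby, Sinclair and Zuckerman [13].

**Table 1.** Rates after $N$ sweeps. The Jacobi column is classical. The lower bound marked † is for a constant step size, which may depend on $N$.

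| Problem class | Jacobi | Other additive $W$ | Non-additive $W$ |
|---|---|---|---|
| Smooth convex $h$, convex $\theta_i$ | $\Theta(N^{-2})$ | $\Theta(N^{-3/2})$ | $\Theta(N^{-3/2})$ |
| Quadratic $h$, convex $\theta_i$ | $\Theta(N^{-2})$ | $\Theta(N^{-2})$ | $N^{-3/2+o(1)}$ † |
| Quadratic $h$, $\theta_i=0$ | $O(N^{-2})$ | $O(N^{-2})$ | $O(N^{-2}\log^3N)$ |

## 3. Proposed Method

**Notation.** The weights satisfy $w_{ij}\in[0,1]$ for $j<i$ and $w_{ij}=1$ for $j\ge i$. Put $\tau_{ij}=1-w_{ij}$ and $\tau_*=\max_{i,j}\tau_{ij}$. For a vector $d$ with $p$ blocks, let $T_id=(\tau_{ij}d_j)_j$, so that $T_1=0$. For a block matrix $A$, let $T\circ A=(\tau_{ij}A_{ij})_{ij}$.

We write $\theta(x)=\sum_i\theta_i(x_i)$ and $\|x\|_M^2=\langle x,Mx\rangle$. The indicator function of a set is $\iota$, and $e_j$ is a coordinate vector. For any sequence $(z^k)$, we set $z^{-1}=z^0$ and $\hat z^k=z^k+\alpha_k(z^k-z^{k-1})$.

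### 3.1. The extrapolated mixed sweep

**Assumption 3.1.** The function $h$ is convex with $L$-Lipschitz gradient, each $\theta_i$ is proper, closed and convex, and $F$ has a minimiser $x^*$ with $\|x^0-x^*\|\le R$.

We call such a pair $(F,x^0)$ an *instance* and write $F^*=F(x^*)$. The blocks may have any finite dimensions.

> **Algorithm 1.** Extrapolated mixed sweep.
>
> Choose $W$, $x^0$, and a schedule $\gamma_k>0$, $\alpha_k\in[0,1]$.
>
> For $k=0,\dots,N-1$, form $\hat x^k$, and for $i=1,\dots,p$ compute
> $$x_j^{k,i}=(1-w_{ij})x_j^{k+1}+w_{ij}\hat x_j^k\quad(j=1,\dots,p),$$
> $$x_i^{k+1}=\operatorname{Prox}_{\gamma_k\theta_i}\big(\hat x_i^k-\gamma_k\nabla_ih(x^{k,i})\big).$$

With $d^k=x^{k+1}-\hat x^k$, block $i$ reads the point $x^{k,i}=\hat x^k+T_id^k$.

**Remark 3.2.** In [10], only the block being updated is read at its extrapolated value. That rule can cancel the inertia for reasons unrelated to $W$. For example, if $h=\frac\ell2(x_1-x_2)^2$ and $\gamma_k=1/\ell$, then $\alpha_k$ disappears from the update. Algorithm 1 has the same cost per sweep, and the two methods coincide when $\alpha_k=0$.

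The effect of the weights is measured by

$$
\rho=\rho(W):=\max\Big\{\Big(\sum_i(g^i_i)^2\Big)^{1/2}:\ \|c\|\le1,\ g^1=0,\ \|g^i-g^l\|\le\|(T_i-T_l)c\|\ \ \forall i,l\Big\}, \tag{3.1}
$$

where $c,g^1,\dots,g^p$ range over $\mathbb R^p$.

**Lemma 3.3.** We have $\tau_*\le\rho\le\sqrt{p-1}\,\tau_*$. Moreover, for all $y$ and $d$, the vector $\Delta$ with blocks $\Delta_i=\nabla_ih(y+T_id)-\nabla_ih(y)$ satisfies $\|\Delta\|\le\rho L\|d\|$.

*Proof.* Every feasible point of (3.1) has $\|g^i\|\le\|T_ic\|\le\tau_*$, which gives the upper bound. The choice $c=e_j$, $g^l=\tau_{lj}e_i$ gives $\rho\ge\tau_{ij}$. For $d\ne0$, the choice

$$
c_j=\frac{\|d_j\|}{\|d\|},\qquad g^i_j=\frac{\|\nabla_jh(y+T_id)-\nabla_jh(y)\|}{L\|d\|}
$$

is feasible by the reverse triangle inequality. Its value is $\|\Delta\|/(L\|d\|)$. ∎

The next lemma is the usual FISTA argument [1], with a small loss allowed in each step.

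**Lemma 3.4.** Let $\alpha_k=\max\{0,\frac{k-1}{k+2}\}$, $M\succeq0$ and $\varepsilon\in[0,1)$. Suppose that for all $k$ and $u$,

$$
2\big(F(x^{k+1})-F(u)\big)\le\|\hat x^k-u\|_M^2-(1-\varepsilon)\|x^{k+1}-u\|_M^2. \tag{3.2}
$$

Then $F(x^N)-F^*\le2(1-\varepsilon)^{-N}(N+1)^{-2}\|x^0-x^*\|_M^2$.

*Proof.* Let $t_k=(k+2)/2$ and $v^k=t_k\hat x^k-(t_k-1)x^k$. Then $v^0=x^0$ and $v^{k+1}=t_kx^{k+1}-(t_k-1)x^k$. Define $\mathcal L_0=\|x^0-x^*\|_M^2$ and

$$
\mathcal L_k=2t_{k-1}^2\big(F(x^k)-F^*\big)+\|v^k-x^*\|_M^2\qquad(k\ge1).
$$

Take $u=(1-1/t_k)x^k+x^*/t_k$ in (3.2) and multiply by $t_k^2$. Convexity and $t_k(t_k-1)\le t_{k-1}^2$ give $(1-\varepsilon)\mathcal L_{k+1}\le\mathcal L_k$. ∎

### 3.2. Smooth couplings

Call a schedule *admissible* if $\alpha_k\in[0,1]$, $0<\gamma_kL\le4$ and $\gamma_kL\rho\le128$ for all $k$. It may depend on $W$, $N$, $L$ and $R$. Define

$$
\mathcal E_N(W)=\inf_{\text{admissible schedules}}\ \sup_{\text{instances}}\ \big(F(x^N)-F^*\big).
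$$

**Theorem 3.5.** For every $p$, $W$ and $N\ge1$,

$$
2^{-14}\ \le\ \frac{\mathcal E_N(W)}{LR^2\max\{N^{-2},\ \rho(W)N^{-3/2}\}}\ \le\ 8.
$$

The upper bound holds for the momentum of Lemma 3.4 and the constant step size $\gamma=1/(2L\max\{1,\rho\sqrt N\})$.

The lower bound needs three preparatory results. They use the distance $S$ that a schedule travels under a constant unit force. Put

$$
V_{-1}=0,\qquad V_k=\alpha_kV_{k-1}+\gamma_k,\qquad S_k=\sum_{l<k}V_l,\qquad S=S_N.
$$

Also put $\mu_k=\sum_{l=k}^{N-1}\alpha_{k+1}\cdots\alpha_l\in[1,N]$, where the empty product is $1$. Every scalar sequence satisfies

$$
z^N=z^0+\sum_{k<N}\mu_k\,(z^{k+1}-\hat z^k). \tag{3.3}
$$

In particular, $S=\sum_{k<N}\gamma_k\mu_k$.

**Lemma 3.6.** The following hold for every schedule.

(i) Some instance with $h=0$ has $F(x^N)-F^*=R^2/(4S)$.

(ii) The set $\mathcal K=\{0\le k<N:V_k>S/(2N)\}$ satisfies $\sum_{k\in\mathcal K}\gamma_k\mu_k\ge S/2$.

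*Proof.* (i) Let $F$ depend only on a scalar block $x_1$, with $\theta_1(x_1)=ax_1+\iota_{\{x_1\ge0\}}$, $a=R/(2S)$ and $x_1^0=R$. Then $x_1^k=R-aS_k$, so $F(x^N)=aR/2$.

(ii) Define $V'_k$ like $V_k$, with $\gamma_k$ replaced by $0$ for $k\in\mathcal K$. If $k\notin\mathcal K$, then $V_k'\le V_k\le S/(2N)$. If $k\in\mathcal K$, then $V'_k\le V'_{k-1}$. Hence $\sum_{k\notin\mathcal K}\gamma_k\mu_k=\sum_kV'_k\le S/2$. ∎

Thus a fast schedule needs a large $S$. We now show that a large $S$ lets the sweep drift away from the solution. The drift comes from vectors $G^i$ that are all orthogonal to a direction $b$, although their diagonal entries form a positive multiple of $b$.

**Lemma 3.7.** If $\rho>0$, there are $b,c,G^1,\dots,G^p\in\mathbb R^p$ with $\|b\|=1$, $\|c\|\le2$, $c_j>0$, $c_j\ge|b_j|$ and $c_p\ge1$, such that for all $i,l$,

$$
\langle G^i,b\rangle=0,\qquad G^i_i=\tfrac\rho4b_i,\qquad\|G^i\|\le1,\qquad\|G^i-G^l\|\le\|(T_i-T_l)c\|. \tag{3.4}
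$$

*Proof.* It suffices to obtain (3.4) with some $t\ge\rho/4$ in place of $\rho/4$, and some $\bar c$ with $\|\bar c\|\le1$ in place of $c$. We then multiply each $G^i$ by $\rho/(4t)$ and set $c_j=(\bar c_j^2+b_j^2+1/p+1_{\{j=p\}})^{1/2}$.

Suppose first that $\rho\le2\tau_*$, and choose $j<i$ with $\tau_{ij}=\tau_*$. The vectors

$$
\bar c=e_j,\qquad b=\frac{e_i+e_j}{\sqrt2},\qquad G^l=\Big(\tau_{lj}-\frac{\tau_*}2\Big)\frac{e_i-e_j}{\sqrt2}
$$

have the required properties with $t=\tau_*/2$.

Now suppose that $\rho>2\tau_*$, and let $(\bar c,g)$ attain the maximum in (3.1). For $\|b\|\le1$ we have $|\langle g^i,b\rangle|\le\tau_*$. By monotonicity in $t$, the equation

$$
\sum_i\frac{(g_i^i)^2}{(t+\langle g^i,b\rangle)^2}=1
$$

has a unique solution $t(b)\in[\rho-\tau_*,\rho+\tau_*]$, and this solution is continuous in $b$. The map $b\mapsto\big(g_i^i/(t(b)+\langle g^i,b\rangle)\big)_i$ sends the closed unit ball continuously into the unit sphere. By Brouwer's theorem, it has a fixed point $b$.

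Let $G^i=g^i-\langle g^i,b\rangle b$. Then $G^i\perp b$ and $G_i^i=t(b)b_i$, with $t(b)\ge\rho/2$. The norm bounds hold because orthogonal projection is non-expansive. ∎

We use the interpolation theorem of Taylor, Hendrickx and Glineur [17]. It states that finitely many triples $(q,f,g)$ of points, values and gradients are realised by a convex function with $L$-Lipschitz gradient if and only if every ordered pair of triples satisfies

$$
f-f'-\langle g',q-q'\rangle\ge\tfrac1{2L}\|g-g'\|^2. \tag{3.5}
$$

**Proposition 3.8.** For every admissible schedule, some instance has

$$
F(x^N)-F^*\ge2^{-26}\rho^2L^2R^2S/N^3.
$$

*Proof.* Assume $\rho>0$. If $S<4N\max_k\gamma_k$, then $\rho LS<512N$ and the claim follows from Lemma 3.6(i). So assume $\gamma_k\le S/(4N)$ for all $k$, and set

$$
a=\frac R{2S\sqrt N},\qquad r=\frac{aS}{4N},\qquad\ell=\frac L8,\qquad\beta=\frac{\ell r}8,\qquad\Phi=\frac{\beta\rho}4=\frac{\rho LR}{2^{11}N^{3/2}}.
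$$

Then

$$
a\gamma_k\le r,\qquad\gamma_k\ell\le\tfrac12,\qquad\gamma_k\Phi\le\tfrac r2,\qquad r_k:=a(V_k-\gamma_k)\ge r\quad\text{for }k\in\mathcal K. \tag{3.6}
$$

In the instance below, a new coordinate of each block hits a constraint in every sweep $k\in\mathcal K$. The blocks then read different points, and $h$ uses this difference to push all of them along $b$.

*Step 1: the trajectory.* Take $b,c,G^i$ from Lemma 3.7. Each block is $x_j=(\xi_j,u_j)\in\mathbb R^{\mathcal K}\times\mathbb R$, and

$$
\theta_j(\xi_j,u_j)=ac_j\sum_{m\in\mathcal K}\xi_{j,m}+\iota_{\{\xi_j\ge0\}}+\tfrac\Phi4|b_j|\,|u_j|.
$$

Define $\eta^k\in\mathbb R^{\mathcal K}$ by $\eta_m^k=a\max\{S_m-S_k,0\}$. Then

$$
\hat\eta_m^k=\begin{cases}\eta_m^{k+1}+a\gamma_k,&m>k,\\-r_k,&m=k,\\0,&m<k,\end{cases}
\qquad\text{and}\qquad\eta^{k+1}_m=0\ \text{ for }m\le k. \tag{3.7}
$$

Define $z^0=0$ and $z^{k+1}=\operatorname{Prox}_{\gamma_k\Phi|\cdot|/4}\big(\hat z^k+\gamma_k\Phi1_{\{k\in\mathcal K\}}\big)$. The increment $\zeta_k=z^{k+1}-\hat z^k$ lies within $\gamma_k\Phi/4$ of $\gamma_k\Phi1_{\{k\in\mathcal K\}}$. By (3.3), (3.6) and Lemma 3.6(ii),

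$$
|\zeta_k|\le r,\qquad z^N\ge\Phi S/4. \tag{3.8}
$$

The intended trajectory is $x_j^k=(c_j\eta^k,b_jz^k)$. It determines the points $x^{k,i}=\hat x^k+T_id^k$.

*Step 2: the data for $h$.* Let $n(x)$ have blocks $(\min\{\xi_j,0\},0)$, and let $H=\frac\ell2\|n\|^2$. The function $H$ is convex, and $\nabla H=\ell n$ is $\ell$-Lipschitz. By (3.7), $n(x^{k,i})=0$ for $k\notin\mathcal K$. For $k\in\mathcal K$, block $j$ of $n(x^{k,i})$ is $(-w_{ij}c_jr_ke_k,0)$.

Set $\psi^{k,i}=0$ for $k\notin\mathcal K$, and otherwise

$$
\psi_j^{k,i}=\beta G_j^i\Big(\frac{b_j\zeta_k}{c_jr_k}e_k,\ -1\Big).
$$

The vector in parentheses has norm at most $\sqrt2$. At $q=x^{k,i}$, prescribe the value $H(q)$ and the gradient $\ell n(q)+\psi^{k,i}$. At the origin, prescribe value $0$ and gradient $0$, so that $\psi=0$ there.

Since $\langle G^i,b\rangle=0$, we have $\langle\psi^{k,i},\hat x^l\rangle=0$ for every $l$. Therefore, for $k\in\mathcal K$,

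$$
\langle\psi^{k,i},x^{l,i'}\rangle=\beta\Big(\frac{\zeta_k}{r_k}(\eta_k^{l+1}-\hat\eta_k^l)-\zeta_l\Big)\langle G^i,T_{i'}b\rangle. \tag{3.9}
$$

By (3.6)–(3.8), this vanishes for $l=k$ and has modulus at most $2\beta r$ for $l\ne k$.

*Step 3: interpolation.* Take two data points $q,q'$, with associated vectors $n,\psi$ and $n',\psi'$. We claim that

$$
\|\psi-\psi'\|\le\ell\|n-n'\|,\qquad|\langle\psi',q-q'\rangle|\le\tfrac\ell4\|n-n'\|^2. \tag{3.10}
$$

There are three cases.

- If neither point comes from a sweep in $\mathcal K$, then $\psi=\psi'=0$.
- If $q=x^{k,i}$ and $q'=x^{k,i'}$ with $k\in\mathcal K$, then $\|n-n'\|=r_k\|(T_i-T_{i'})c\|$ and $\|\psi-\psi'\|\le\sqrt2\beta\|G^i-G^{i'}\|$. The first inequality follows from (3.4), and the inner product vanishes by (3.9).
- Otherwise $n\perp n'$, and one of them has norm at least $r$ because $w_{ip}c_p\ge1$. Here $\|\psi-\psi'\|\le2\sqrt2\beta\le\ell r$, and (3.9) bounds the inner product by $2\beta r=\ell r^2/4$.

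Apply (3.5) to $H$, with constant $\ell$, and then use (3.10). This gives

$$
H(q)-H(q')-\langle\ell n'+\psi',q-q'\rangle\ge\frac\ell4\|n-n'\|^2=\frac{(2\ell)^2}{2L}\|n-n'\|^2\ge\frac1{2L}\|\ell n+\psi-\ell n'-\psi'\|^2.
$$

Hence a convex $h$ with $L$-Lipschitz gradient realises the data.

*Step 4: the algorithm follows the trajectory.* We argue by induction on $(k,i)$. The proximal map of $\gamma_k\theta_i$ subtracts $\gamma_kac_i$ from each $\xi$-coordinate and takes the positive part. It soft-thresholds $u_i$ at level $\gamma_k\Phi|b_i|/4$.

The gradient $\nabla_ih(x^{k,i})$ vanishes in every $\xi$-coordinate $m\ne k$, so (3.7) gives the intended value there. If $k\in\mathcal K$, coordinate $k$ of the argument of the proximal map is

$$
-c_ir_k(1-\gamma_k\ell)-\gamma_k\Phi\frac{b_i^2\zeta_k}{c_ir_k}\le c_i\Big(-\frac{r_k}2+\frac r2\Big)\le0.
$$

Its image is $0$, as intended. The $u$-component of the gradient is $-\Phi b_i1_{\{k\in\mathcal K\}}$, which gives $u_i^{k+1}=b_iz^{k+1}$.

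Finally, $h\ge0$, $\theta\ge0$ and $F(0)=0$, so the origin is a minimiser. Also $\|x^0\|\le2aS\sqrt N=R$. By (3.8), $F(x^N)\ge\frac\Phi4z^N\ge\Phi^2S/16$, which is the stated bound. ∎

*Proof of Theorem 3.5.* For the lower bound, fix an admissible schedule. Since $S\le4N^2/L$, Lemma 3.6(i) gives an error of at least $LR^2/(16N^2)$. The larger of the errors in Lemma 3.6(i) and Proposition 3.8 is at least their geometric mean, and hence at least $2^{-14}\rho LR^2N^{-3/2}$.

For the upper bound, Lemma 3.3 shows that

$$
-d^k/\gamma-\nabla h(\hat x^k)-\Delta\in\partial\theta(x^{k+1}),\qquad\|\Delta\|\le\rho L\|d^k\|.
$$

Convexity and the descent lemma give, for every $u$,

$$
F(x^{k+1})-F(u)\le\frac{\|\hat x^k-u\|^2-\|x^{k+1}-u\|^2}{2\gamma}-\frac{1-\gamma L}{2\gamma}\|d^k\|^2+\rho L\|d^k\|\,\|x^{k+1}-u\|.
$$

As $\gamma L\le1/2$, the last two terms sum to at most $\gamma\rho^2L^2\|x^{k+1}-u\|^2$. Thus (3.2) holds with $M=I/\gamma$ and $\varepsilon=2\gamma^2\rho^2L^2\le1/(2N)$. Since $(1-\varepsilon)^N\ge1/2$, Lemma 3.4 completes the proof. ∎

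**Remark 3.9.** The numbers $4$ and $128$ in the definition of admissibility affect only constants. If $\gamma_kL\le K$ and $\rho>0$, the lower bound applies with $L$ replaced by $L\min\{1,4/K,128/(K\rho)\}$. The exponent is therefore $3/2$ under any fixed bound on the step sizes.

### 3.3. Quadratic couplings

Now let $h$ be quadratic, with Hessian $0\preceq A\preceq LI$. Call $W$ *additive* if

$$
\tau_{li}=\tau_{lj}+\tau_{ji}\qquad\text{for all }i<j<l.
$$

Equivalently, $\tau_{ij}=\max\{s_i-s_j,0\}$ for some $0=s_1\le\dots\le s_p\le1$, namely $s_i=\tau_{i1}$.

**Theorem 3.10.** Let $h$ be quadratic and $W$ additive. With $\gamma_k=1/L$ and the momentum of Lemma 3.4,

$$
F(x^N)-F^*\le\frac{2LR^2}{(N+1)^2}\qquad\text{for all }N\ge1.
$$

*Proof.* Let $\Sigma$ multiply block $i$ by $s_i$, and let $P_t$ project onto the blocks with $s_i\le t$. The matrix $U=\int_0^1P_tAP_t\,dt$ has blocks $(1-\max\{s_i,s_j\})A_{ij}$. Hence

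$$
T\circ A=A(I-\Sigma)-U,\qquad0\preceq U\preceq L(I-\Sigma).
$$

It follows that $M=LI-U$ satisfies $\Sigma A\Sigma\preceq L\Sigma\preceq M\preceq LI$.

Put $y=x^{k+1}-\Sigma d^k$. The partial gradients used in sweep $k$ form the vector

$$
\nabla h(\hat x^k)+(T\circ A)d^k=\nabla h(y)-Ud^k.
$$

Thus $-Md^k-\nabla h(y)\in\partial\theta(x^{k+1})$. Expanding $h$ about $y$ gives

$$
F(x^{k+1})-F(u)\le\langle Md^k,u-x^{k+1}\rangle+\tfrac12\|\Sigma d^k\|_A^2\le\tfrac12\|\hat x^k-u\|_M^2-\tfrac12\|x^{k+1}-u\|_M^2.
$$

Apply Lemma 3.4 with $\varepsilon=0$. ∎

For the converse, we show that non-additive weights create a rotating mode, which grows whenever the momentum stays near $1$. We use three blocks on which additivity fails, relabelled $1,2,3$, and let $F$ be independent of the others. We identify $\mathbb R^2$ with $\mathbb C$, so that $h(\xi)=\frac12\xi^*A\xi$ has gradient $A\xi$ for Hermitian $A$.

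**Lemma 3.11.** Let $\tau_{31}\ne\tau_{32}+\tau_{21}$. There is $c_0=c_0(W)>0$ with the following property. For each $\gamma\in(0,4]$, there are a Hermitian matrix $0\preceq A\preceq I$, a unit vector $v\in\mathbb C^3$ and $\omega\in\mathbb C$ such that the sweep with step size $\gamma$ and $\theta=0$ multiplies $v$ by $(1+\omega^2)^{-1}$, and

$$
|1+\omega^2|^{-1}\le\tfrac32,\qquad c_0\gamma\le|\omega|\le1,\qquad\operatorname{Im}\omega\le0,\qquad|1-\mathrm i\omega|^2\le1-|\omega|^2.
$$

*Proof.* The matrix

$$
B=\frac1{10}\begin{pmatrix}2&-1-\mathrm i&-1+\mathrm i\\-1+\mathrm i&2&-1-\mathrm i\\-1-\mathrm i&-1+\mathrm i&2\end{pmatrix}
$$

has eigenvalues $0$ and $(3\pm\sqrt3)/10$, and its kernel is spanned by $\mathbf 1=(1,1,1)^\top$. The number $\nu=\frac13\mathbf 1^*(T\circ B)\mathbf 1$ has imaginary part $(\tau_{21}+\tau_{32}-\tau_{31})/30\ne0$.

For $A=B+tI$, the sweep is the linear map $I-\gamma(I+\gamma T\circ B)^{-1}A$. It has the eigenvalue $1-\gamma t\sigma$ whenever

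$$
t^{-1}\det\big(B+t(I-\sigma(I+\gamma T\circ B))\big)=0.
$$

The left side is a polynomial in $(t,\sigma,\gamma)$. At $t=0$ it is a non-zero constant times $1-\sigma(1+\gamma\nu)$. The implicit function theorem and compactness give a root $\sigma=(1+\gamma\nu)^{-1}+O(t)$, uniformly for $\gamma\in[0,4]$.

Take $t=\kappa\gamma$ with $\kappa>0$ small. Then $|\sigma|\asymp1$ and $|\operatorname{Im}\sigma|\asymp\gamma$, with constants depending on $W$ but not on $\kappa$ or $\gamma$. Put $\lambda=\kappa\gamma^2\sigma$. For small $\kappa$, we have $A\preceq I$ and $|\lambda|\le1/2$.

Define $\omega$ by $\omega^2=\lambda/(1-\lambda)$ and $\operatorname{Im}\omega\le0$. Then $(1+\omega^2)^{-1}=1-\lambda$, $|\omega|\le1$, and

$$
|\omega|^2\asymp\kappa\gamma^2,\qquad2|\operatorname{Im}\omega|\ge\frac{|\operatorname{Im}(\omega^2)|}{|\omega|}\asymp\sqrt\kappa\,\gamma^2.
$$

Fix $\kappa$ so small that $|\operatorname{Im}\omega|\ge|\omega|^2$. Then $|1-\mathrm i\omega|^2=1-2|\operatorname{Im}\omega|+|\omega|^2\le1-|\omega|^2$. ∎

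**Lemma 3.12.** Let $\omega$ be as in Lemma 3.11, and let $a_l\in[0,1]$ satisfy $\sum_{l<n}(1-a_l)\le1/2$. If $X_{-1}=X_0=1$ and $(1+\omega^2)X_{l+1}=X_l+a_l(X_l-X_{l-1})$, then

$$
\max\{|X_{n-1}|,|X_n|\}\ge\tfrac16|\omega|\,e^{n|\omega|^2/2}.
$$

*Proof.* The numbers $Z_l^\pm=X_l-X_{l-1}\pm\mathrm i\omega X_l$ satisfy $Z_0^\pm=\pm\mathrm i\omega$ and

$$
(1\mp\mathrm i\omega)Z_{l+1}^\pm=\tfrac{1+a_l}2Z_l^\pm-\tfrac{1-a_l}2Z_l^\mp.
$$

Since $|1-\mathrm i\omega|\le|1+\mathrm i\omega|$, induction gives $|(1-\mathrm i\omega)^lZ_l^\pm|\le|\omega|$. Consequently, $(1-\mathrm i\omega)^lZ_l^+$ changes by at most $(1-a_l)|\omega|$ in step $l$. Hence

$$
|Z_n^+|\ge\tfrac12|\omega|\,|1-\mathrm i\omega|^{-n}\ge\tfrac12|\omega|\,e^{n|\omega|^2/2}.
$$

Finally, $|Z_n^+|\le3\max\{|X_{n-1}|,|X_n|\}$. ∎

**Theorem 3.13.** Let $W$ be non-additive. There is $c_W>0$ such that for every $N\ge2$, every constant step size $\gamma\in(0,4/L]$ and all $\alpha_k\in[0,1]$, some instance with quadratic $h$ has

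$$
F(x^N)-F^*\ge\frac{c_WLR^2}{N^{3/2}\sqrt{\log N}}.
$$

*Proof.* By scaling, take $L=R=1$. If $\gamma\le N^{-1/2}$, then $S\le N^{3/2}$ and Lemma 3.6(i) applies. So let $\gamma>N^{-1/2}$, and put $n=\lceil C\gamma^{-2}\log N\rceil$ with $C=C(W)$ large.

Suppose that no $n$ consecutive indices in $\{0,\dots,N-1\}$ satisfy $\sum(1-\alpha_k)\le1/2$. Then every product of $n$ consecutive momenta is at most $e^{-1/2}$, so $\mu_k\le\min\{3n,N\}\le\sqrt{3nN}$. Hence $S=O(N^{3/2}\sqrt{\log N})$, and Lemma 3.6(i) applies again.

Otherwise, let $k_0,\dots,k_0+n-1$ be such indices. We use the regularisers to hold the rotating mode at rest until sweep $k_0$, and to record its later growth in a variable that decays slowly.

*Step 1: the free motion.* Take $A,v,\omega$ from Lemma 3.11, and choose $j_*$ with $|v_{j_*}|\ge1/2$. Put

$$
a=\frac1{2S},\qquad\varepsilon=\frac{a^2\gamma}{144N^2},\qquad g=\varepsilon Av.
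$$

Since $\gamma N\le S\le4N^2$, we have $N^{-20}\le\varepsilon\le1/4$.

Let $\bar\xi^k=\varepsilon v$ for $k\le k_0$. Afterwards, let $\bar\xi^k$ follow Algorithm 1 for $h(\xi)=\frac12\xi^*A\xi$ and $\theta=0$. By Lemma 3.12,

$$
\max_{k\le N}|\bar\xi^k_{j_*}|\ge\tfrac{c_0}{12}\,N^{Cc_0^2/2-21}.
$$

For $C$ large, there is therefore a first index $k_1\in(k_0,N]$ with $|\bar\xi_{j_*}^{k_1}|\ge8N(k_1+1)$. For $k<k_1$, we have $|\bar\xi_{j_*}^k|<8Nk_1$ and so $\|\bar\xi^k\|\le16N^2$. One more step gives $\|\bar\xi^{k_1}\|\le72N^2$. Thus, in the real inner product,

$$
|\langle g_j,\bar\xi_j^k\rangle|\le a^2\gamma/2\qquad(k\le k_1). \tag{3.11}
$$

*Step 2: the instance.* Give block $j\in\{1,2,3\}$ the variables $(\xi_j,\eta_j)\in\mathbb C\times\mathbb R$ and the regulariser

$$
\max\{2a\eta_j-\langle g_j,\xi_j\rangle,\ \ a\eta_j,\ \ -a\}.
$$

Give block $j_*$ a further variable $z\in\mathbb R$, and add $|z|/S+\iota_{\mathcal C}$ to its regulariser, where $\mathcal C=\{|\xi_{j_*}|\le8Nk_1+z\}$. Keep $h=\frac12\xi^*A\xi$, and start from

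$$
\xi^0=\varepsilon v,\qquad\eta_j^0=2aS_{k_0}+a\gamma/2\in(0,1],\qquad z^0=0.
$$

The point $\xi=0$, $\eta_j=-1$, $z=0$ is a minimiser within distance $4$ of $x^0$. Moreover, $F-F^*\ge|z|/S$ everywhere.

*Step 3: the run before iterate $k_1$.* Define $\eta_j^{k+1}=\hat\eta_j^k-2a\gamma$ for $k<k_0$, and $\eta_j^{k+1}=\hat\eta_j^k-a\gamma$ for $k\ge k_0$. Then $\eta_j^k\ge a\gamma/2$ for $k\le k_0$, and $-1\le\eta_j^k\le-a\gamma/2$ for $k>k_0$.

By (3.11), the first term of the maximum is active at $(\bar\xi_j^k,\eta_j^k)$ for $k\le k_0$. Its $\xi$-gradient $-g_j$ cancels that of $h$. For $k_0<k\le k_1$, the second term is active, and its $\xi$-gradient is zero. The points $(\bar\xi^k,\eta^k,0)$ therefore satisfy the proximal optimality conditions. They are the iterates for $k<k_1$, and also for $k=k_1$ in the blocks preceding $j_*$.

*Step 4: the constraint is hit.* Block $j_*$ of $x^{k_1}$ is the projection onto $\mathcal C$ of the gradient step minus $\gamma$ times a subgradient of the finite part of $\theta_{j_*}$. In the variables $(\xi_{j_*},z)$, the point being projected lies within $\gamma\varepsilon+\gamma/S\le2$ of $(\bar\xi_{j_*}^{k_1},0)$. The projection of the latter has $z$-coordinate $(|\bar\xi_{j_*}^{k_1}|-8Nk_1)/2\ge4N$. Hence $z^{k_1}\ge4N-2$, while $\hat z^{k_1-1}=0$.

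Every outer normal to $\mathcal C$ has a non-positive $z$-component, so $z^{k+1}-\hat z^k\ge-\gamma/S$ in every sweep. By (3.3), $z^N\ge4N-3\ge N$. Therefore $F(x^N)-F^*\ge N/S\ge1/(4N)$. Rescaling the initial distance from $4$ to $1$ leaves an error of at least $1/(64N)$, which suffices. ∎

Theorem 3.5 attains $O(N^{-3/2})$ with a constant step size, so this bound is sharp up to the factor $\sqrt{\log N}$.

### 3.4. Linear systems

The regularisers are essential in Theorem 3.13. Without them, the growth of a mode during one part of a schedule can be cancelled during another.

A *run of length $n$* consists of one sweep with $\alpha_k=0$, followed by $n-1$ sweeps with $\alpha_k=1$. Given $N\ge2$, let $J$ be the largest integer with $(J+1)2^J\le N$. For each $j=0,\dots,J$, perform $2^{J-j}$ runs of length $2^j$. Use runs of length one for the remaining sweeps.

**Theorem 3.14.** Let $h$ be quadratic, $\theta=0$ and $W$ arbitrary. The schedule above, with $\gamma=1/(32L\max\{1,\rho(J+1)\})$, gives

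$$
F(x^N)-F^*\le C\,LR^2\,\frac{(1+\rho\log N)\log^2N}{N^2},
$$

where $C$ is an absolute constant.

*Proof.* Translate so that $x^*=0$. Put $E=\gamma\,T\circ A$ and $\delta=1/(32(J+1))$. Lemma 3.3 gives $\|E\|\le\delta$. The sweep acts on $A^{1/2}x$ as $I-Q$, where

$$
Q=\gamma A^{1/2}(I+E)^{-1}A^{1/2}.
$$

Hence $A^{1/2}x^N=P(Q)A^{1/2}x^0$ for a polynomial $P$ determined by the momenta.

For a complex vector $u$ and $y=(I+E)^{-1}A^{1/2}u$, we have $u^*Qu=\gamma(\|y\|^2+(Ey)^*y)$. It follows that $\gamma\|A^{1/2}u\|^2\le2|u^*Qu|$. Since $\|Q\|\le1/16$, it also follows that the numerical range of $Q$ lies in the sector

$$
\Omega=\{\lambda:\ |\lambda|\le1/16,\ |\arg\lambda|\le2\delta\}.
$$

The Crouzeix–Palencia theorem [6] bounds $\|q(Q)\|$, for any polynomial $q$, by $1+\sqrt2$ times the maximum of $|q|$ on the numerical range. Therefore

$$
F(x^N)-F^*\le\frac{R^2}2\|A^{1/2}P(Q)^*\|^2\le\frac{R^2}\gamma\|QP(Q)\|\,\|P(Q)\|\le\frac{6R^2}\gamma\max_\Omega|\lambda P|\,\max_\Omega|P|. \tag{3.12}
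$$

For $\lambda\in\Omega$, put $\varphi=\arcsin\sqrt\lambda$. On the disc of radius $1/2$, $\arcsin$ is real on the real axis and its derivative is within $1/5$ of $1$. Thus

$$
|\varphi|\le1,\qquad|\operatorname{Im}\varphi|\le2\delta|\varphi|,\qquad|\lambda|\le2|\varphi|^2.
$$

The recurrence of a run is $X_0=1$, $X_1=\cos^2\varphi$ and $X_{l+1}=\cos^2\varphi\,(2X_l-X_{l-1})$. So a run of length $n$ contributes the factor $\cos^n\varphi\,\cos n\varphi$ to $P(\lambda)$.

We use two bounds on the cosine. For every $z$, $|\cos z|\le e^{|\operatorname{Im}z|}$. If $|z|\le1$ and $|\operatorname{Im}z|\le|z|/10$, then

$$
|\cos z|^2=1-\sin^2(\operatorname{Re}z)+\sinh^2(\operatorname{Im}z)\le1-|z|^2/2,
$$

and so $|\cos z|\le e^{-|z|^2/4}$. In particular, $|\cos\varphi|\le1$, which gives

$$
|P(\lambda)|\le\prod_{j=0}^J|\cos2^j\varphi|^{2^{J-j}}.
$$

Let $\chi=2^J|\varphi|$. Each of the $J+1$ factors is at most $e^{2\delta\chi}$, and $2\delta(J+1)=1/16$. If $\chi\ge1$, some $j\le J$ has $1/2\le2^j|\varphi|\le1$, and its factor is at most $e^{-\chi/8}$. Hence $|P(\lambda)|\le2e^{-\chi/16}$ throughout $\Omega$.

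It follows that $\max_\Omega|P|\le2$ and $\max_\Omega|\lambda P|=O(4^{-J})$. Insert these bounds in (3.12), and use $J\le\log_2N$ and $2^J>N/(2J+4)$. ∎

## 4. Worked Examples

We report no numerical experiments. The examples below apply the theorems to specific weights.

### 4.1. Gauss–Seidel and uniform weights

Let $w_{ij}=1-\tau$ for all $j<i$, with $\tau\in(0,1]$. The classical arguments for triangular truncation (see [14]) give $\rho\asymp\tau\log p$. We include the calculation, taking $\tau=1$ by homogeneity.

For the lower bound, let $\mathcal H_{ij}=1/(\pi(i-j))$ for $i\ne j$ and $\mathcal H_{ii}=0$. Hilbert's inequality [8] gives $\|\mathcal H\|\le1$. Thus $c=\mathbf 1/\sqrt p$ and $g^i=\mathcal HT_ic$ are feasible in (3.1), and $g_i^i\ge\log i/(\pi\sqrt p)$.

For the upper bound, put $\pi_l(i)=1+2^l\lfloor(i-1)/2^l\rfloor$ and write

$$
g^i_i=\sum_{0\le l<\lceil\log_2p\rceil}\big(g^{\pi_l(i)}-g^{\pi_{l+1}(i)}\big)_i.
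$$

For fixed $l$, the vector in parentheses is zero on the left half of each dyadic interval of length $2^{l+1}$. It is constant on the right half, with norm at most that of $c$ restricted to the left half. Each $l$ therefore contributes a vector of norm at most $1$, and $\rho\le\lceil\log_2p\rceil$.

Theorem 3.5 now gives

$$
\mathcal E_N(W)\asymp LR^2\big(N^{-2}+\tau N^{-3/2}\log p\big).
$$

Full acceleration over $N$ sweeps is retained exactly when $\tau=O(1/(\sqrt N\log p))$. For $p\ge3$, these weights are not additive, so Theorem 3.13 also applies.

### 4.2. Linearly decaying weights

The weights $w_{ij}=1-(i-j)/(p-1)$ for $j<i$ are additive. They satisfy the FISTA bound for every quadratic coupling, although every block uses new information from all earlier blocks. For general smooth couplings, their optimal exponent is $3/2$.

### 4.3. Image restoration with a fixed dictionary

When the dictionary $D$ is fixed, the restoration model of [10] has the coupling

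$$
\tfrac\eta2\|DX-I\|^2+\tfrac\beta2\|I-Z\|^2,
$$

with code $X$, image $I$ and auxiliary image $Z$. Its mixing parameters are $\tau_{21}=\tau_X$ and $\tau_{32}=\tau_I$. Since $X$ and $Z$ do not interact, $\tau_{31}$ has no effect on the iteration. If $\tau_X+\tau_I\le1$, we may set $\tau_{31}=\tau_X+\tau_I$, and Theorem 3.10 applies for any convex regularisers. This includes $\tau_X=\tau_I=1/2$.

## 5. Conclusion

The weights compatible with acceleration form three nested classes. For general smooth couplings, only the Jacobi weights qualify, and any other choice costs a term of exact order $\rho(W)N^{-3/2}$. For quadratic couplings with convex regularisers and a constant step size, exactly the additive weights qualify. For linear systems, all weights qualify up to logarithmic factors.

The lower bounds concern Algorithm 1 with bounded step sizes and with parameters that are fixed in advance and shared by the blocks. They do not cover adaptive or block-dependent rules. We have not determined whether Theorem 3.13 extends to varying step sizes, or whether its factor $\sqrt{\log N}$ can be removed. Performance estimation [7, 11] may help to sharpen the absolute constants in Theorem 3.5.
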